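# Lower Bounds for Interval Contraction Algorithms for the Repeated Median Line Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matoušek, Mount, and Netanyahu gave a practical algorithm for the repeated median line that works by counting and sampling the vertices of a line arrangement. They proved that it takes $O(\log n)$ expected stages, and observed about four. We show that their bound is tight, so that the worst-case expected running time on real inputs is $\Theta(n\log^2 n)$. More generally, consider comparison-based algorithms that reach the input only by counting, sampling, and listing vertices. With $O(1)$ counts and $O(Rn)$ inspected vertices per stage, $2\le R\le n$, the optimal number of stages is $\Theta(\log n/\log R)$. If a count costs $n\log n$, the optimal time for this class is $\Theta(n\log^2 n/\log\log n)$. We also consider comparison-based algorithms whose stages may inspect *any* batch of $n\operatorname{polylog} n$ vertices and make $\operatorname{polylog} n$ counts. These still need $(1-o(1))\log\log n$ stages. The bounds hold for randomized algorithms and use no complexity hypothesis.

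**Key Words.** Repeated median estimator, Lower bounds, Interval contraction, Randomized algorithms, Line arrangements.

## 1. Introduction

One way to fit a line to data containing outliers is to take a median of the slopes determined by pairs of data points. There are quadratically many pairs, so a fast algorithm must avoid looking at most of them. A simple and successful method is *interval contraction*. One keeps an interval containing the desired slope, samples slopes from it, guesses a smaller interval, and checks the guess by counting inversions with mergesort. A stage of this kind takes $\Theta(n\log n)$ time, so the running time depends on the number of stages. The method has been applied to two classical estimators.

**Theil–Sen estimator:** This is the median of all pairwise slopes. Interval contraction finds it in $O(1)$ expected stages, as shown by Matoušek [6] and by Dillencourt, Mount, and Netanyahu [2]. Cole *et al.* [1] had earlier obtained $O(n\log n)$ time deterministically. The same counting, sampling, and listing operations have since been used for Passing–Bablok regression [9].

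**Repeated median (RM) estimator:** For each point $p_i$, let $\theta_i$ be the median of its slopes to the other points. Siegel's RM-slope $\theta^*$ is the median of the $\theta_i$ [11]. Stein and Werman [12] computed it in $O(n\log^2 n)$ time. Matoušek, Mount, and Netanyahu [7] gave two contraction algorithms. The first uses range searching and takes $O(n\log n)$ expected time. The second, which we call the *practical algorithm*, uses only counting and sampling. They bounded its expected number of stages by $O(\log n)$, although it nearly always stopped within four in their experiments. They suggested that bad inputs might exist, but did not construct one.

This leaves open whether a better analysis, or a better use of the samples, would give $O(1)$ stages for the repeated median as well. We show that neither can.

- The practical algorithm needs $\Omega(\log n)$ expected stages on some inputs (Corollary 3.4). Without its bisection safeguard, it needs $\Omega(n^{5/4})$ time on a very simple input (Proposition 2.1).
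- Among comparison-based algorithms that only count, sample, and list, its running time can be improved by a factor of $\Theta(\log\log n)$ and no more, when a count costs $n\log n$. This follows from a tight tradeoff between counts and inspected vertices (Theorems 3.1 and 3.3).
- Suppose that a stage may sort any $Kn$ slopes of its choice and compare $K$ of them with all other slopes. Then a bounded number of stages is possible only if $K=n^{\Omega(1)}$ (Theorem 4.1).

These bounds concern restricted models, as they must, since the first algorithm of [7] runs in $O(n\log n)$ time. Both models contain the practical algorithm and the constant-stage Theil–Sen algorithms, so both separate the two estimators. We know of no earlier nonconstant lower bound on the number of stages.

Several ideas in the proofs are borrowed. We use Yao's principle [14] and embed a pointer-chasing problem, a standard source of lower bounds on rounds [8]. Hiding information in a tiny motion of one point is in the spirit of Erickson and Seidel [3]. The point set of Section 4 is built from nested flat strips, like Horton's [5]. Its doubly exponential parameters recall Valiant's bound for parallel comparisons [13]. For ordinary selection, however, randomization reduces the number of rounds to a constant [10], whereas our bound holds for randomized algorithms.

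Section 2 reviews the framework and develops two tools. Section 3 proves the tradeoff, Section 4 treats arbitrary batches, and Section 5 concludes.

## 2. The Framework

As in [7], the median of $m$ numbers is the one of rank $\lceil m/2\rceil$. Inputs have real coordinates and are in *general position*: all $x$-coordinates are distinct, and so are all slopes. Logarithms are binary, and $n$ is sufficiently large.

Write $\theta(p,q)$ for the slope determined by $p$ and $q$. Under duality, $p$ and $q$ become lines that meet at abscissa $\theta(p,q)$. We therefore call the pair $\{p,q\}$ a *vertex*, lying on the *lines* $p$ and $q$, with *abscissa* $\theta(p,q)$.

The practical algorithm maintains an interval $(\theta_{\rm lo},\theta_{\rm hi}]$ containing $\theta^*$. The lines whose medians lie in it form the set $C$ of *candidates*. From its counts the algorithm knows the rank $k$ of $\theta^*$ among these medians. For each candidate $i$, it also knows the number $C_i$ of its abscissas in the interval and the rank $k_i$ of $\theta_i$ among them.

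An *estimation stage* draws $r=\lceil\sqrt n\rceil$ candidates, and for each of them $r$ of its abscissas in the interval, all independently. The sampled abscissa of rank $\lceil rk_i/C_i\rceil$ serves as an estimate of $\theta_i$. The interval is cut at the two estimates of ranks $rk/|C|\pm 3\sqrt r/2$, rounded and clipped to $[1,r]$, and the piece containing $\theta^*$ is kept. If progress is poor, a *bisection stage* follows, which cuts at one random vertex in the interval. The algorithm finishes by enumeration once $\sum_{i\in C}C_i=O(n)$.

### 2.1. Estimation Without Bisection

An estimate can be accurate in rank on its own line and still be far from the true median in the order of all vertices. The following example shows the effect.

**PROPOSITION 2.1.** *For even $n$, there is an input on which estimation stages alone need $\Omega(n^{1/4}/\log n)$ stages, and hence $\Omega(n^{5/4})$ time, with probability $1-o(1)$.*

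PROOF: Let $n=2m$. Place $q_j$ very near $(j,0)$ for $1\le j\le m+1$. Place a cluster of $m-1$ points very near $(0,1)$, with mutual slopes below $-2$. Call the slopes from the cluster to $q_j$ *band $j$*; they are close to $-1/j$. In increasing order we see the slopes within the cluster, then bands $1,\dots,m+1$, and then the slopes among the $q_j$. Every cluster point has its median in band 2. The median of $q_j$ is its smallest slope to another $q_i$. So $\theta^*$ lies above all bands, and exactly $k-1$ candidates belong to the cluster.

Let $\Delta=\lceil n^{3/4}\log n\rceil$. Suppose that $\theta_{\rm hi}=+\infty$ and that all bands after the $j$th lie above $\theta_{\rm lo}$, where $j+\Delta\le m+1$. Initially this holds with $j=0$. Let $\tau$ be the largest slope in band $j+\Delta$.

A candidate $i$ from the cluster has at least $k_i+\Delta-2$ abscissas in $(\theta_{\rm lo},\tau]$. By Hoeffding's inequality, its estimate exceeds $\tau$ with probability $e^{-\Omega(\log^2 n)}$. For $j<i\le j+\Delta$, the estimate for $q_i$ is at most $\tau$ if a binomial variable with parameters $r$ and $(m-1)/(2m-1)$ is at least $rm/(2m-1)$. This probability tends to $1/2$.

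Thus each of the $r$ estimates is at most $\tau$, independently, with probability at least
$$\frac{k-2+\Delta/3}{|C|}\ \ge\ \frac{k}{|C|}+\frac{\Delta}{4n}.$$
By Hoeffding's inequality again, both cuts are at most $\tau$, except with probability $e^{-\Omega(\log^2 n)}$. Our assumption then holds with $j+\Delta$ in place of $j$. Throughout, $\sum_{i\in C} C_i\ge m(m+1)$, so the algorithm does not stop. A union bound over $\lfloor m/\Delta\rfloor$ stages completes the proof. □

This example exploits one particular estimation rule. The next two tools let us defeat every rule.

### 2.2. Selection Trees

Consider a tree of depth $D$ in which a node at depth $j<D$ has $B_j\ge2$ children, numbered from 1. Put
$$m_D=1,\qquad m_j=(2B_j-1)\,m_{j+1},\qquad M=m_0.$$
Each node $v$ has an open interval $I_v$. The intervals of its children are disjoint, appear in increasing order, and lie inside $I_v$ with room left at both ends.

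An internal node $v$ at depth $j$ has a *pointer* $a(v)\in\{1,\dots,B_j\}$. It owns $(B_j-1)m_{j+1}$ numbers in $I_v$, called *keys*. Of these, $(a(v)-1)m_{j+1}$ lie to the right of all the children's intervals, and the rest lie to the left. A leaf owns one key, which lies in its interval. A subtree rooted at depth $j$ thus has $m_j$ keys. Following pointers from the root gives the *true path* $v_0,\dots,v_D$.

**LEMMA 2.2.** *The median of the $M$ keys is the key of $v_D$.*

PROOF: Let $a=a(v_j)$. In the subtree of $v_j$, the number of keys to the left of $I_{v_{j+1}}$ is $(B_j-a)m_{j+1}+(a-1)m_{j+1}$. The number to the right is the same. So the subtrees of $v_j$ and $v_{j+1}$ have the same median. □

### 2.3. Padding

The next lemma converts prescribed ranks into medians without revealing any information.

**LEMMA 2.3.** *Consider a finite family of point sets in general position, called cores, all with the same $\nu\le n/20$ $x$-coordinates. Call the $s\ge1$ leftmost points special and the others ordinary. Give the special points ranks $\rho(p)\in\{1,\dots,\nu-1\}$ that are nonincreasing from left to right. Let $I$ be a bounded interval containing all slopes of all cores. Then a single set of $n-\nu$ padding points extends every core to an input in general position with the following properties.*

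(a) *All slopes involving padding lie outside $I$. Their order, and the side of $I$ on which each lies, do not depend on the core.*

(b) *For special $p$, let $\tau(p)$ be the $\rho(p)$th smallest slope from $p$ to another core point. Then $\theta^*$ is the median of the $\tau(p)$.*

PROOF: Choose new, distinct $x$-coordinates for the padding, all to the left of the ordinary points, so that exactly $\lfloor n/2\rfloor-\rho(p)$ of them are to the left of each special point $p$. This is possible because $\rho$ is monotone.

Divide the padding, from left to right, into runs $W_1,\dots,W_4$, each of size at least $n/5$, with
$$|W_1|+|W_4|=\lceil n/2\rceil-\lceil s/2\rceil-(\nu-s).$$
Choose generic heights $h_i>0$ that decrease along $W_1$ and $W_4$, increase along $W_2$ and $W_3$, and place the runs in the bottom-to-top order $W_2,W_4,W_1,W_3$. Give the $i$th padding point the $y$-coordinate $Hh_i$.

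Divide any slope involving padding by $H$, and let $H\to\infty$. The limit is a nonzero linear form in the $h_i$ that does not depend on the core. Different pairs give different forms. So general position and (a) hold for large $H$. Call a slope *low* or *high* if it is below or above $I$, respectively.

A point's median has rank $\lfloor n/2\rfloor$ among its slopes. A special point $p$ has $\lfloor n/2\rfloor-\rho(p)$ low slopes, so its median is $\tau(p)$. An ordinary point has low slopes to all the padding, so its median is low.

A point of $W_1$ has low slopes to $W_1\cup W_2\cup W_4$, and a point of $W_4$ has low slopes to $W_1\cup W_3\cup W_4$. A point of $W_2$ has high slopes to $W_2\cup W_3\cup W_4$, and a point of $W_3$ has high slopes to $W_1\cup W_2\cup W_3$. In each case these are more than $n/2$ slopes. Hence exactly $\lceil n/2\rceil-\lceil s/2\rceil$ nonspecial medians are low and the rest are high, which gives (b). □

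## 3. Counting and Sampling

A *count-and-sample algorithm* is given the left-to-right order of the points, but not their coordinates. It maintains a set of *cuts*, initially $\pm\infty$, and has three operations.

- SAMPLE$(p,t,t')$, for cuts $t<t'$, returns a uniformly random vertex of line $p$ with abscissa in $(t,t']$.
- LIST$(p,t,t')$, for cuts $t<t'$, returns all such vertices.
- COUNT$(t)$, where $t$ is the abscissa of a vertex returned earlier, makes $t$ a cut. It reveals how $t$ compares with the abscissa of every vertex, and hence gives the counts for all lines.

A vertex is returned with the names of its two lines. The abscissas of returned vertices can be compared with each other for free. All other computation is also free, and each operation may depend on all earlier results. The output is a pair of points whose slope is $\theta^*$. We write $P$ for the number of counts and $S$ for the total number of vertices returned.

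The practical algorithm belongs to this class, with $O(1)$ counts and $O(n)$ vertices per stage. To draw a random vertex from a whole interval, it can pick a line with probability proportional to its number of vertices there and call SAMPLE.

**THEOREM 3.1.** *Let $R\ge1$ be an integer. If a randomized count-and-sample algorithm is correct with probability at least $2/3$ on every $n$-point input, then on some input*
$$\mathbf E[P]+\frac{50\,\mathbf E[S]}{Rn}\ \ge\ \frac16\left\lfloor\frac{\log(n/80)}{\log(2R+1)}\right\rfloor .$$

### 3.1. The Point Set

Let $D$ be the floor in the theorem; we may assume $D\ge1$. Take a selection tree with all $B_j=R+1$ and root interval $(0,1)$. It has $M=(2R+1)^D\le n/80$ keys.

Divide the keys of each internal node into $R$ equal blocks. Each block has an independent fair bit, which puts all of its keys on the left (0) or on the right (1). The pointer of a node is then one plus the sum of its bits. *As long as one of these bits is unknown, no pointer value has conditional probability above $1/2$.*

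For each key $\kappa$, owned by a node $v$, fix its two possible values $\sigma_\kappa^-<\sigma_\kappa^+$. For a leaf there is a single value $\sigma_\kappa^-=\sigma_\kappa^+$. Let $\sigma_\kappa$ be the value selected by the bits. Fix also $\omega_\kappa\in I_v$ with $\omega_\kappa<\sigma_\kappa^-$. Different keys use different numbers. The numbers $\sigma_\kappa^\pm$ and the endpoints of the intervals are called *marks*.

Place a *wall* of $w=\lfloor n/40\rfloor$ points very near $(1,0)$. For each key, place a point $p_\kappa=(\eta\omega_\kappa,-\omega_\kappa)$, where $\eta>0$ is small. Slopes among the $p_\kappa$ are negative. Slopes from $p_\kappa$ to the wall are close to $\omega_\kappa$, so they lie in $I_v$, below $\sigma_\kappa^-$. Perturb the points slightly, so that they are in general position and no slope equals a mark.

So far nothing depends on the bits. We now give each $p_\kappa$ a *twin*
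$$p'_\kappa=p_\kappa+\delta_\kappa(1,\sigma_\kappa),\qquad \delta_\kappa>0 .$$
The *twin vertex* $\{p_\kappa,p_\kappa'\}$ has abscissa $\sigma_\kappa$.

**LEMMA 3.2.** *The $\delta_\kappa$ can be chosen, independently of the bits, so that the joint order of the marks and all nontwin abscissas does not depend on the bits. Moreover, each of the lines $p_\kappa,p'_\kappa$ then has $w$ nontwin vertices in $I_v$, and its largest abscissa is $\sigma_\kappa$.*

PROOF: Add the twins one at a time. For a point $q\ne p_\kappa$ that is already present,
$$\theta(p'_\kappa,q)-\theta(p_\kappa,q)=\frac{\delta_\kappa\,(\theta(p_\kappa,q)-\sigma_\kappa)}{x_q-x_{p_\kappa}-\delta_\kappa}.$$
There are finitely many choices of bits. So we can take $\delta_\kappa$ so small that, for all of them, no mark and no other abscissa separates these two slopes. Inductively, $\theta(p_\kappa,q)<\sigma^-_\kappa$, so the numerator is negative whatever the bits are. Each new nontwin abscissa therefore enters the order at a fixed place. It also lies on the same side of every mark as its neighbor $\theta(p_\kappa,q)$, which gives the second assertion. □

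Apply Lemma 2.3 with $I\supseteq(0,1)$, with the $2M$ points $p_\kappa,p'_\kappa$ special, and with $\rho=\nu-1$. The values $\tau(p)$ are the keys, each occurring twice. By Lemma 2.2, $\theta^*$ is the key of the last node of the true path.

### 3.2. The Lower Bound

PROOF OF THEOREM 3.1: Run the algorithm on the random input above, disclosing bits as they are needed. Call an internal node *open* if all its bits have been disclosed, and *closed* otherwise. A *path disclosure* opens all internal nodes on a path starting at the root. There are two rules.

1. On COUNT$(t)$, open all internal nodes $v$ with $t\in I_v$. This is a path disclosure.
2. When a twin vertex with an undisclosed bit is returned, disclose that bit. If it is the last undisclosed bit of its node, make a path disclosure ending at that node.

These rules ensure that every ancestor of an open node is open, and that the interval of a closed node contains no cut.

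By Lemmas 2.3(a) and 3.2, the disclosed bits determine all comparisons among returned vertices. They also determine the result of every count, since an undisclosed key lies in an interval that contains no cut. Consequently they determine the set of vertices on any line between any two cuts. Everything the algorithm sees is thus a function of the disclosed bits and the random choices. The undisclosed bits remain independent and fair.

Suppose that a call to SAMPLE or LIST on line $p$ and range $(t,t']$ can trigger rule 2. Then the unique twin vertex of $p$ belongs to a closed node $v$ and lies in this range. As $I_v$ contains no cut, all of $I_v$ lies in the range, including $w$ other vertices of $p$. So SAMPLE triggers the rule with probability at most $1/w$, and LIST triggers it only by returning at least $w$ vertices. The expected number of uses of rule 2 is therefore at most $\mathbf E[S]/w$.

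Rule 2 makes a path disclosure only on its $R$th use at the same node. Hence the total number $Q$ of path disclosures satisfies
$$\mathbf E[Q]\le \mathbf E[P]+\frac{\mathbf E[S]}{Rw}\le\mathbf E[P]+\frac{50\,\mathbf E[S]}{Rn}. \tag{1}$$

Let $\Phi$ be the number of open nodes on the true path. Only a path disclosure can change $\Phi$. For it to increase $\Phi$ by more than $i$, the true path must follow the disclosed path for $i$ steps from its first closed node. These steps are taken at closed nodes, so this has conditional probability at most $2^{-i}$. The expected increase is at most $\sum_{i\ge0}2^{-i}=2$. Thus $\mathbf E[\Phi]\le2\,\mathbf E[Q]$ at termination.

If the algorithm stops with $\Phi<D$, its output must guess the pointer of a closed node, and is correct with conditional probability at most $1/2$. Success probability $2/3$ therefore forces $\Pr[\Phi=D]\ge1/3$. It follows that $\mathbf E[Q]\ge D/6$. By (1), the theorem holds on average over the bits, and hence for some choice of them. □

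### 3.3. A Matching Algorithm

For the upper bound we compute a few medians exactly, in place of estimating many. The choice of cuts follows Floyd and Rivest [4], as it does in [7].

**THEOREM 3.3.** *For $2\le R\le n$, a Las Vegas count-and-sample algorithm finds $\theta^*$ in $O(\log n/\log R)$ expected stages, each with at most two counts and $O(Rn)$ returned vertices.*

PROOF: We may assume that $R$ exceeds a suitable constant. A count at $t$ tells us whether each $\theta_i$ is below, equal to, or above $t$. We stop if a cut equals $\theta^*$. Otherwise we keep an open interval containing $\theta^*$, with $c$ candidates. Order the candidates by their medians, breaking ties by index, and let $k$ be the rank that supplies $\theta^*$.

If $c\le R$, list the vertices of all candidates and finish. Otherwise draw $R$ candidates independently, list their vertices, and compute their medians. Count at the sampled medians of ranks
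$$i=\lfloor Rk/c-2\sqrt R\rfloor,\qquad j=\lceil Rk/c+2\sqrt R\rceil,$$
omitting a rank outside $[1,R]$, and contract the interval.

Let $Z(x)$ be the number of draws among the first $x$ candidates, and let $\Delta=\lceil6c/\sqrt R\rceil$. By Chebyshev's inequality, with probability at least $13/16$ we have $|Z(x)-Rx/c|<2\sqrt R$ for each $x\in\{k-\Delta,k,k+\Delta\}\cap[1,c]$. Suppose this happens and we do not stop.

If $k-\Delta\ge1$, then $Z(k-\Delta)<i\le Z(k)$, so all candidates of rank at most $k-\Delta$ are removed. If $k+\Delta\le c$, then $Z(k)<j\le Z(k+\Delta)$, so all candidates of rank at least $k+\Delta$ are removed. At most $2\Delta\le c/R^{1/3}$ remain. Since $c$ never increases, the bound follows. □

**COROLLARY 3.4.**

(a) *The practical algorithm of* [7] *has worst-case expected running time $\Theta(n\log^2n)$.*

(b) *For count-and-sample algorithms with $O(1)$ counts and $O(Rn)$ returned vertices per stage, $2\le R\le n$, the optimal worst-case expected number of stages is $\Theta(\log n/\log R)$.*

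(c) *If a count costs $n\log n$ and a returned vertex costs 1, the optimal worst-case expected cost of a count-and-sample algorithm is $\Theta(n\log^2n/\log\log n)$.*

PROOF: Theorem 3.1 with $R=1$ shows that the practical algorithm needs $\Omega(\log n)$ expected stages. Each stage runs mergesort on $n$ lines, and the upper bound is in [7]. This gives (a). Part (b) combines the two theorems with the fact that at least one stage is needed. For (c), take $R=\lceil\log n\rceil$ in both theorems, and note that
$$Pn\log n+S\ \ge\ n\log n\left(P+\frac{S}{Rn}\right).\qquad\square$$

The upper bound in (c) is also an actual running time. It needs only arrays, mergesort, and linear-time selection.

## 4. Arbitrary Batches of Comparisons

An algorithm that could ask for a particular vertex might recognize the twins of Section 3 and inspect them directly. We now allow such requests.

A *$K$-batched algorithm* is given the left-to-right order of the points and works in stages. In each stage it names at most $Kn$ vertices, called *probes*, and designates at most $K$ of them as *pivots*. It then learns the sorted order of all probes made so far, and how each pivot compares with every vertex. Its choices may depend arbitrarily on earlier stages. Its output is again a pair of points whose slope is $\theta^*$.

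Such an algorithm knows exactly which vertices lie between earlier pivots, so it can sample them under any distribution. In particular, a stage of the practical algorithm amounts to two batched stages with $K=O(1)$.

**THEOREM 4.1.** *Let $1\le K\le n$, and put*
$$b=\lceil K\log n\rceil,\qquad D=\left\lfloor\log\frac{\log n}{\log b}\right\rfloor-2 .$$
*For every randomized $K$-batched algorithm with fewer than $D$ stages, there is an $n$-point input on which it is correct with probability $O((\log\log n)^2/\log n)$.*

For polylogarithmic $K$ we have $D=(1-o(1))\log\log n$. Together with Theorem 3.3, this also shows that a bounded number of stages suffices if and only if $K=n^{\Omega(1)}$.

### 4.1. The Point Set

Each pointer will be encoded in the height of a single point, hidden among many others. Assume $D\ge1$, and take a selection tree with $B_j=b^{2^j}$. The number of nodes at depth $j$ is $N_j=B_j/b$, where $B_D=b^{2^D}$. Also
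$$N_D\le M\le 2^DN_D\le b^{2^{D+1}}\le\sqrt n .$$

There is one special point for each key. Ordinary points occupy *slots*. Each node arranges its contents at integer *heights*, as follows.

- A leaf has its special point at height 0, and slots at heights $1,\dots,\lfloor n/(40N_D)\rfloor$.
- An internal node $v$ at depth $j$ has child $c$ at height $c$. Its own special points are at heights $B_j+2i$, for $1\le i\le(B_j-1)m_{j+1}$. It has one slot, its *needle*, at height $B_j+2(a(v)-1)m_{j+1}+1$.

The core has at most $n/40+2\sqrt n\le n/20$ points. The number $n_j$ of slots in a subtree rooted at depth $j$ is at least $n/(80N_j)$, so
$$n_jB_j\ge nb/80. \tag{2}$$

The *address* of a special point or slot is the sequence $(h_0,\dots,h_d)$ of heights leading to it from the root. We use *lower* and *higher* for the lexicographic order of addresses.

Fix $x$-coordinates that are linearly independent over $\mathbb Q$. Put all special points to the left of all ordinary points, with higher special points further left. The random input is obtained by choosing the pointers independently and uniformly and, independently of them, a uniformly random bijection $\pi$ from ordinary points to slots. A point $q$ with address $(h_0,\dots,h_d)$ gets the ordinate
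$$y_q=\sum_{i<d}\varepsilon^{2i}h_i(1+\varepsilon x_q)+\varepsilon^{2d}h_d ,$$
where $\varepsilon>0$ is sufficiently small for all of the finitely many outcomes.

For a node $v$ reached through children $c_0,\dots,c_{j-1}$, put $s_v=\sum_{i<j}\varepsilon^{2i+1}c_i$. If $v$ is the deepest node whose subtree contains both $p$ and $q$, then
$$\theta(p,q)=s_v+\varepsilon^{2j}\bigl(\lambda+O(\varepsilon)\bigr),\qquad \lambda=\frac{h_j(p)-h_j(q)}{x_p-x_q}\ne0. \tag{3}$$
Here $n$ is fixed and $\varepsilon\to0$. Call $(v,\lambda)$ the *label* of the vertex $\{p,q\}$. Choose $\Gamma$ larger than every possible $|\lambda|+1$, and let
$$I_v=(s_v-\Gamma\varepsilon^{2j},\ s_v+\Gamma\varepsilon^{2j}).$$

**LEMMA 4.2.** *A core vertex has its abscissa in $I_v$ exactly when both of its points are in the subtree of $v$. The order of two core vertices is determined by their labels. The core can be padded by Lemma 2.3 so that $\theta^*\in I_{v_D}$.*

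PROOF: The children's intervals are disjoint, increasing, and within $O(\varepsilon^{2j+1})$ of $s_v$. By (3), a vertex with label $(v,\lambda)$ lies in $I_v$. It is to the left of all children's intervals if $\lambda<0$, and to their right if $\lambda>0$. This proves the first assertion, and it orders vertices whose labels have different nodes. Distinct vertices with the same node have distinct values of $\lambda$, by linear independence, and are ordered by these values.

For a special point $p$ owned by $v$, let $u(p)$ be the number of slots lower than $p$, not counting the needle of $v$. This number does not depend on the pointers, since each needle moves only among the special points of its own node. For the same reason, it does not decrease when $p$ is replaced by a higher special point. So $\rho(p)=M+u(p)$ is nonincreasing from left to right. It is at most $\nu-1$, because at least one slot of $v$ is uncounted. Apply Lemma 2.3 with these ranks and with $I$ containing the root interval.

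By (3), a core slope at $p$ is below $s_v$ exactly when its $\lambda$ is negative. This happens for the other $M-1$ special points and for the ordinary points lower than $p$. There are two cases.

- If $v$ has a needle lower than $p$, then exactly $\rho(p)$ core slopes at $p$ are below $s_v$. One of them, the slope to the needle, is in $I_v$. So $\tau(p)$ is in $I_v$ and below $s_v$.
- Otherwise exactly $\rho(p)-1$ are below $s_v$, and a slot of $v$ gives a slope in $I_v$ above $s_v$. So $\tau(p)$ is in $I_v$ and above $s_v$.

In both cases the label of $\tau(p)$ has node $v$. Exactly $(a(v)-1)m_{j+1}$ special points of an internal node are lower than its needle. The values $\tau(p)$ therefore form the keys of a selection tree, and Lemma 2.2 applies. □

### 4.2. The Lower Bound

PROOF OF THEOREM 4.1: It suffices to treat a deterministic algorithm on the random input. Number its stages $0,\dots,T-1$, where $T<D$. Let $X_j$ be the set of points in the subtree of $v_j$.

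*Disclosures.* After the algorithm has named the probes of stage $i$, we disclose the following, in order:

1. the pointer $a(v_i)$, and hence $v_{i+1}$;
2. all pointers outside the subtree of $v_{i+1}$, and the occupants of all slots outside it, and hence $X_{i+1}$;
3. the slot of each ordinary endpoint of a probe that has both ends in $X_{i+1}$. If this slot is a needle, we also disclose the pointer of its node.

The points and slots in step 3 are called *exposed*.

These disclosures determine the label of every core probe made so far. By Lemmas 2.3(a) and 4.2, they determine the order of all probes. They also determine the label of every core vertex not contained in $X_{i+1}$, while all vertices contained in $X_{i+1}$ lie in $I_{v_{i+1}}$. Hence they determine every comparison with a pivot, unless that pivot has both ends in $X_{i+1}$.

We *abort* after stage $j-1$ if one of the following occurs:

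- (i) a pivot of that stage has both ends in $X_j$;
- (ii) the needle of $v_j$ has been exposed;
- (iii) more than half of the slots in the subtree of $v_j$ have been exposed.

Until we abort, the algorithm's behavior is a function of the disclosures. Each disclosure looks up a pointer, or an entry of $\pi$ or $\pi^{-1}$, chosen on the basis of earlier disclosures. So, conditional on any history that reaches stage $i$, the undisclosed pointers and the undisclosed part of $\pi$ are independent and uniform. In such a history $a(v_i)$ is undisclosed, and the subtree of $v_i$ has $f\ge n_i/2$ unexposed slots.

*Exposure of one slot.* Condition on such a history, and also on all pointers other than $a(v_i)$. Fix a slot $z_c$ in the subtree of each child $c$ of $v_i$. We claim that
$$\Pr[\,z_{a(v_i)}\text{ is newly exposed in stage }i\,]\le 320K/b. \tag{4}$$

Take a probe, ordered as $(p,q)$, where $q$ is an unexposed ordinary point of $X_i$. Let $E_c$ be the event that $\pi(q)=z_c$ and $p$ lies in the subtree of $c$. We need only consider those $c$ for which $z_c$ is unexposed.

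If $p$ is also an unexposed ordinary point of $X_i$, then
$$\Pr[E_c]=\frac1f\cdot\frac{f_c-1}{f-1},$$
where $f_c$ is the number of unexposed slots in the subtree of $c$. Otherwise the place of $p$ in the tree, if any, is known. Then at most one $E_c$ is possible, and its probability is at most $1/f$. In either case $\sum_c\Pr[E_c]\le1/f$.

The pointer $a(v_i)$ is uniform and independent of $\pi$. So, by (2),
$$\Pr[E_{a(v_i)}]\le\frac1{fB_i}\le\frac{160}{nb}.$$
Summing over at most $2Kn$ ordered probes proves (4).

*Probability of aborting.* A pair of points lies in the subtree of at most one child of $v_i$. So (i) has probability at most $K/B_i\le K/b$ in stage $i$.

Now fix $i<j\le T$. From each child $c$ of $v_i$, follow the pointers to a node $u_c$ at depth $j$. Then $v_j=u_{a(v_i)}$. Applying (4) with $z_c$ the needle of $u_c$ shows that stage $i$ newly exposes the needle of $v_j$ with probability at most $320K/b$. Applying it with $z_c$ a uniformly random slot in the subtree of $u_c$ shows that the expected fraction of slots in the subtree of $v_j$ newly exposed in stage $i$ is at most $320K/b$.

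Sum over $i$, use Markov's inequality for (iii), and then sum over $j$. The probability of ever aborting is $O(D^2K/b)$.

If we never abort, $a(v_T)$ is still uniform and independent of $\pi$ when the algorithm names its output. By Lemma 4.2, the output is correct only if both of its points lie in $X_{T+1}$. This has probability at most $1/b$. The success probability is therefore
$$O(D^2K/b)=O\bigl((\log\log n)^2/\log n\bigr).\qquad\square$$

## 5. Conclusions

We have examined how far the repeated median can be computed with the operations that suffice for the Theil–Sen estimator.

- The $O(n\log^2n)$ analysis of the practical algorithm is tight, and its bisection safeguard is needed to achieve that bound.
- Other ways of comparing, sampling, listing, and counting by mergesort can save a factor of $\Theta(\log\log n)$, and no more.
- A free choice of slopes does not give a bounded number of comparison stages, unless the batches are larger by a polynomial factor.

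Two questions remain. For $K$-batched algorithms with $K=\log n$, our bounds on the number of stages are $\Omega(\log\log n)$ and $O(\log n/\log\log n)$, and we do not know the true order. Also, the inputs of Sections 3 and 4 use widely separated scales, so they do not conflict with the experiments in [7]. How much random noise in the data is enough to guarantee that the practical algorithm stops after $O(1)$ expected stages?
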